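# Two Kronecker terms are complete for high-accuracy structured quadratic semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Kronecker structure in the objective makes convex quadratic semidefinite programming (QSDP) easier to solve to high accuracy. With one positive definite Kronecker term and no linear constraints, the solution has a closed form. We show that two terms already capture the general structured problem. Consider a QSDP with equality constraints whose operators are short formulas in sparse maps and two-sided matrix products of size $N$, and suppose that a bound on an optimal solution is given. It reduces to a single positive semidefinite Procrustes problem $\min\{\|DX-G\|\mid X\succeq0\}$ of order $N^{1/2+o(1)}$, up to a factor polynomial in the formula length and the number of bits. It also reduces to a single augmented Lagrangian subproblem of a one-term problem. In addition, every nonsingular real linear system with $N$ nonzero coefficients reduces exactly to an equation $AX+XA+WXW^T=R$ of order $N^{1/2+o(1)}$, and an approximate reduction holds for the positive definite Newton systems of QSDP. Hence none of these problems of order $r$ can be solved to high accuracy in time $r^{4-\Omega(1)}$, unless general sparse linear systems can be solved in time $N^{2-\Omega(1)}$.

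## 1 Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, with the trace inner product and the Frobenius norm $\|\cdot\|$, and $\mathcal S^n_+$ for the positive semidefinite cone. We study the complexity of the convex quadratic semidefinite programming (QSDP) problem

$$
(\mathbf P)\qquad \min\Big\{f(X):=\tfrac12\langle X,\mathcal QX\rangle+\langle C,X\rangle \;\Big|\; \mathcal AX=b,\ X\in\mathcal S^n_+\Big\},
$$

where $\mathcal Q$ is self-adjoint and positive semidefinite on $\mathcal S^n$, and $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear.

The matrix of $\mathcal Q$ has of the order of $n^4$ entries, so large scale solvers use only the action of $\mathcal Q$. This is the setting of the two-phase augmented Lagrangian method QSDPNAL of Li, Sun and Toh [15]. Their motivating example and one of their main test operators are, respectively,

$$
\mathcal QX=HXH\qquad\text{and}\qquad \mathcal QX=\tfrac12(AXB+BXA). \tag{1}
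$$

Both take $O(n^2)$ numbers to store and $O(n^3)$ operations to apply. Can this structure also make $(\mathbf P)$ cheap to solve, at a cost that depends only polylogarithmically on the accuracy and the conditioning?

In the simplest case it can. For the first operator in (1), with $H\succ0$ and no linear constraints, the solution is $H^{-1/2}\Pi_{\mathcal S^n_+}(-H^{-1/2}CH^{-1/2})H^{-1/2}$; see Higham [12]. The next simplest problems have two Kronecker terms and still no linear constraints:

$$
(\mathbf K_1)\qquad\min\Big\{\tfrac12\|DX-G\|^2\;\Big|\;X\in\mathcal S^r_+\Big\},\qquad D\succ0\text{ diagonal},
$$

$$
(\mathbf K_2)\qquad\min\Big\{\tfrac12\langle X,HXH\rangle+\langle C,X\rangle+\tfrac12\|X\|^2\;\Big|\;X\in\mathcal S^r_+\Big\},\qquad H\succ0 .
$$

Up to a congruence, $(\mathbf K_1)$ is the problem for the second operator in (1) with $A,B\succ0$. It is the positive semidefinite Procrustes problem, studied at least since Allwright [1]. Gillis and Sharma [11] give closed forms in special cases and a fast gradient method whose rate depends on the condition number of $D$. Problem $(\mathbf K_2)$ is the proximal step that the augmented Lagrangian method of [15] takes on the one-term problem, from the origin and with penalty parameter one.

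A similar boundary appears in the linear algebra. A matrix equation with two terms can be solved in $O(r^3)$ operations [3, 19], and Toh, Tütüncü and Todd [21] exploit two-term structure in the Newton systems for the first operator in (1). For the second operator the Newton system has three terms, and one turns to preconditioned iterations [15, 20]. No counterpart of the Bartels–Stewart algorithm is known for three terms; see [7, 19, 22].

We prove that crossing either boundary leads to the general problem, with almost no growth in input size.

* Every problem $(\mathbf P)$ whose operators are short formulas in sparse maps and two-sided products of size $N$, and which has an optimal solution of bounded norm, reduces to one instance of $(\mathbf K_1)$. It also reduces to one instance of $(\mathbf K_2)$. The order is $N^{1/2+o(1)}$ times a polynomial in the formula length and the number of bits (Theorem 2.1).
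* Every nonsingular linear system with $N$ nonzero coefficients reduces exactly to a three-term matrix equation of order $N^{1/2+o(1)}$ (Theorem 5.1). For approximate solutions, the equation can be taken to be a positive definite Newton system for the second operator in (1) (Theorem 5.2).

The square root in these bounds is what gives them force. A cubic algorithm for the Procrustes problem would solve sparse semidefinite programs with $n^2$ constraints in time $n^{3+o(1)}$, and sparse linear systems in time $N^{3/2+o(1)}$. For the latter, the best bounds we know of are $O(N^2)$ exact arithmetic operations, and about $N^{2.28}$ bit operations in the polynomially conditioned case [16, 17]. Bafna and Vyas [2] give evidence that the exponent two cannot be improved. Our reductions are unconditional, while the resulting lower bounds depend on that hypothesis.

The closest earlier results are those of Kyng and Zhang [13] and of Ding, Kyng and Zhang [10], who show that certain graph-structured linear systems and linear programs are as hard as general ones. Their target problems contain a graph that can follow the sparsity pattern of the input. Ours have about $r^2$ unknowns on which the data act only from the left and the right. It is classical that classification problems for matrices become universal beyond matrix pencils [5], but those embeddings do not address how to fit $r^{2-o(1)}$ arbitrary equations into order $r$.

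We borrow three tools. Sparse matrices factor into butterfly stages through Beneš networks [6], as shown by Dao et al. [9]. Progression-free sets [4] place many independent scalar products inside one matrix product, an idea of Ruzsa and Szemerédi [18] and of Coppersmith and Winograd [8]. A telescoping identity from the ADI method [14] writes a quadratic form approximately as a sum of squares.

Section 2 states the main theorem. Section 3 simulates sparse operators by two-sided products, and Section 4 proves the theorem. Section 5 treats the linear systems, and Section 6 concludes.

We use $\|\cdot\|_2$ for the spectral norm, $\circ$ for the Hadamard product and $\oplus$ for the block diagonal sum. Linear operators carry the norm induced by $\|\cdot\|$. An *$\ell$-bit number* is an integer multiple of $2^{-\ell}$ of absolute value at most $2^\ell$. We fix $\omega\in(2,3]$ such that rational matrices of order $r$ can be multiplied by a bilinear algorithm in $O(r^\omega)$ operations.

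## 2 Structured problems and the main theorem

Let $N\ge4$ and $\ell\ge\log_2N$ be integers. We work with spaces $\mathbb R^m$, $m\le N$, and with spaces of matrices having at most $\sqrt N$ rows and columns. A linear map between such spaces is *elementary* if its coefficient matrix has at most $N$ nonzero entries, or if it has the form $M\mapsto UMV^T$. It is *$(N,\ell)$-structured* if it is given by a formula of sums and compositions with at most $\ell$ elementary maps, all having $\ell$-bit data.

**Assumption 1.** The maps $\mathcal Q$ and $\mathcal A$ are restrictions to $\mathcal S^n$ of $(N,\ell)$-structured maps. The entries of $C$ and $b$ are $\ell$-bit numbers. Problem $(\mathbf P)$ has an optimal solution $X^*$ with $\|X^*\|\le2^\ell$.

This covers both operators in (1), Hadamard weights, and $\mathcal Q=\mathcal B^*\mathcal B$ with $\mathcal B$ sparse. No constraint qualification and no factorization of $\mathcal Q$ are required. We call $X$ an *$\varepsilon$-solution* if

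$$
X\succeq0,\qquad\|\mathcal AX-b\|\le\varepsilon,\qquad f(X)\le f(X^*)+\varepsilon,
$$

and we use the same term for $(\mathbf K_1)$ and $(\mathbf K_2)$.

**Theorem 2.1.** *Suppose that Assumption 1 holds, and let $i\in\{1,2\}$. One can construct an instance of $(\mathbf K_i)$ with $\ell'$-bit data, $\ell'=\ell^{O(1)}$, and of order*

$$
r\le\sqrt N\;2^{O(\sqrt{\log N})}\,\ell^{O(1)}, \tag{2}
$$

*such that any $2^{-\ell'}$-solution of it yields a $2^{-\ell}$-solution of $(\mathbf P)$. The construction and the recovery take $r^\omega\ell^{O(1)}$ bit operations.*

**Corollary 2.1.** *For $c\ge\omega$, the following statements are equivalent.*

1. *Under Assumption 1, a $2^{-\ell}$-solution of $(\mathbf P)$ can be computed in $N^{c/2+o(1)}\ell^{O(1)}$ bit operations.*
2. *For $\ell$-bit data with $\ell\ge\log_2r$, a $2^{-\ell}$-solution of $(\mathbf K_1)$ can be computed in $r^{c+o(1)}\ell^{O(1)}$ bit operations.*
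3. *The same holds for $(\mathbf K_2)$.*

*They imply that every $\ell$-bit linear system with at most $N$ rows, columns and nonzero coefficients, having a solution of norm at most $2^\ell$, can be solved to residual $2^{-\ell}$ in $N^{c/2+o(1)}\ell^{O(1)}$ bit operations.*

*Proof.* By Theorem 2.1, each of 2 and 3 implies 1. Conversely, comparison with $X=0$ gives $\|DX^*\|\le2\|G\|$ in $(\mathbf K_1)$ and $\|X^*\|\le2\|C\|$ in $(\mathbf K_2)$. So both problems satisfy Assumption 1 with $N=O(r^2)$ and with $O(\ell)$ in place of $\ell$.

For the last claim take $f=0$, put the unknowns $x$ in the off-diagonal block of a matrix of order $2\lceil\sqrt N\rceil$, and leave the diagonal blocks free. Setting these blocks to $\|x\|I$ makes the matrix positive semidefinite. ∎

**Remark 2.1.** The result for $(\mathbf K_2)$ says that an augmented Lagrangian subproblem can be as hard as all structured QSDP, although the problem being solved has a closed-form solution. The cause is the mismatch between the Euclidean proximal term and the metric $\langle X,HXH\rangle$.

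**Remark 2.2.** Slack variables on the diagonal allow $O(\sqrt N)$ linear inequalities in $(\mathbf P)$ at no cost in (2). We do not claim (2) for a box constraint on all $n^2$ entries. Also, our instances may have condition number $2^{\ell^{O(1)}}$. The theorem therefore concerns high-accuracy algorithms, and does not limit methods whose cost is polynomial in the condition number.

From now on a quantity is *moderate* if it is at most $2^{\ell^{O(1)}}$, with an absolute constant in the exponent. We write $u\lesssim v$ if $u\le\Lambda v$ for a moderate $\Lambda$ that does not depend on the small parameters $\theta,\eta\in(0,1)$ chosen later. These parameters are always powers of two.

## 3 Simulating sparse operators by two-sided products

### 3.1 Networks of matrix equations

A *network* of order $p$ and length $T\ge2$ is a system

$$
\sum_{t=1}^TU_{st}M_tV_{st}^T=0,\qquad s=1,\dots,T-1, \tag{3}
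$$

in unknowns $M_1,\dots,M_T\in\mathbb R^{p\times p}$. Its input is $M_1$ and its output is $M_T$. For arbitrary values of the unknowns, let $\mathrm{res}$ be the largest norm of a left-hand side of (3).

The network *computes* a linear map $\mathcal L$ *with constant* $\Lambda\ge2$ if there are linear maps $\Phi_t$, with $\Phi_1=\mathcal I$ and $\Phi_T=\mathcal L$, such that

* $(\Phi_tM)_t$ solves (3) for every $M$;
* all of $\|\Phi_t\|$, $\|U_{st}\|_2$ and $\|V_{st}\|_2$ are at most $\Lambda$;
* $\|M_t-\Phi_tM_1\|\le\Lambda\,\mathrm{res}$ for all $t$ and all values of the unknowns.

In particular, the input determines the solution of (3). The *basic* network $UM_1V^T-M_2=0$ computes $M\mapsto UMV^T$ with constant $\max\{2,\|U\|_2,\|V\|_2\}^2$.

**Lemma 3.1.** *Let two networks of order $p$, with lengths $T_1,T_2$ and constants $\Lambda_1,\Lambda_2$, compute $\mathcal L_1,\mathcal L_2$. Then $\mathcal L_2\mathcal L_1$ and $\mathcal L_1+\mathcal L_2$ are computed with length at most $T_1+T_2$ and constant $2\Lambda_1\Lambda_2$. If $\mathcal L_1$ is invertible and $\|\mathcal L_1^{-1}\|\le1$, then $\mathcal L_1^{-1}$ is computed with length $T_1$ and constant $2\Lambda_1^2$.*

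*Proof.* For the composition, identify the first output with the second input. The error in an unknown of the second network is at most $(\Lambda_2+\Lambda_2\Lambda_1)\,\mathrm{res}$.

For the sum, identify the two inputs, and add an unknown with an equation setting it to the sum of the two outputs. Its error is at most $(1+\Lambda_1+\Lambda_2)\,\mathrm{res}$.

For the inverse, exchange input and output and use the maps $\Phi_t\mathcal L_1^{-1}$. Since $\|M_1-\mathcal L_1^{-1}M_{T_1}\|\le\Lambda_1\mathrm{res}$, each error is at most $(\Lambda_1+\Lambda_1^2)\,\mathrm{res}$. The norm bounds are immediate in all three cases. ∎

### 3.2 Hadamard products and sparse maps

Let $q\ge2$ be a power of two. By Behrend's construction [4], one can list in $q\,2^{O(\sqrt{\log q})}$ steps integers

$$
0\le s_0<\dots<s_{q-1}\le q\,2^{O(\sqrt{\log q})}
$$

such that $s_a+s_c=2s_i$ only when $a=c=i$. Let $p$ be the least power of two greater than $2s_{q-1}$. We view $\mathbb R^{q\times q}$ as the leading block of $\mathbb R^{p\times p}$, and extend matrices and linear maps by zero.

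**Lemma 3.2.** *For every $\Theta\in\mathbb R^{q\times q}$, the map $M\mapsto\Theta\circ M$ is obtained by sums and compositions from $O(\log p)$ two-sided products of order $p$. The entries of their factors are $0$, $1$ or entries of $\Theta$.*

*Proof.* Index rows and columns by the residues $0,\dots,p-1$ modulo $p$. Let $\mathcal H$ be the shear that shifts column $j$ down by $j$ places, so that $(\mathcal HM)_{aj}=M_{a-j,j}$. Let $\Sigma$ be the cyclic down-shift, and let $I_t$ be the diagonal $0/1$ matrix selecting the indices whose $t$th binary digit is one. Then $\mathcal H$ is the composition of the $\log_2p$ maps

$$
M\mapsto M(I-I_t)+\Sigma^{2^t}MI_t .
$$

Define

$$
\Omega=\sum_{i<q}e_{s_i}e_i^T,\qquad \Xi=\sum_{i,j'<q}\Theta_{ij'}\,e_{s_i-j'}\,e_{s_i+j'}^T .
$$

We claim that

$$
\Theta\circ M=\Omega^T\,\mathcal H\big(\Xi\,\mathcal H(\Omega M)\big). \tag{4}
$$

Rows $a\ge q$ vanish on both sides. For $a<q$, the $(a,j)$ entry on the right is $\sum_{c<q}\Xi_{s_a-j,\,s_c+j}M_{cj}$. The term $(i,j')$ of $\Xi$ contributes exactly when

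$$
s_i-j'\equiv s_a-j,\qquad s_i+j'\equiv s_c+j\pmod p .
$$

Adding gives $2s_i\equiv s_a+s_c$. Both sides lie in $[0,p)$, so they are equal. Hence $i=a=c$, and then $j'=j$. This proves (4).

Finally, the sum of the two indices of a term of $\Xi$ determines $i$, and then $j'$. So distinct terms occupy distinct positions. ∎

Number the entries of a $q\times q$ matrix by binary strings $x$ of length $h=2\log_2q$, formed from the row and column indices. Let $x^{(i)}$ be $x$ with digit $i$ flipped. A *stage* is a map of the form

$$
(\mathcal TM)_x=\Theta_xM_x+\Theta'_xM_{x^{(i)}}
$$

for one fixed $i$. The adjoint of a stage is a stage. The following factorization is essentially that of [9]; we include a proof.

**Lemma 3.3.** *A linear map $\mathcal L$ on $\mathbb R^{q\times q}$ with at most $q^2/2$ nonzero coefficients is a product of $O(\log q)$ stages, whose weights are $0$, $1$ or coefficients of $\mathcal L$.*

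*Proof.* First, every permutation $\pi$ of $\{0,1\}^h$ is a product of $2h-1$ stages, with a sequence of digits that does not depend on $\pi$. This is clear for $h=1$. For $h>1$, call the last $h-1$ digits of a string its tail. Form a bipartite multigraph with one edge from the tail of $x$ to the tail of $\pi(x)$ for each $x$. It is 2-regular, so it splits into two perfect matchings, labeled $0$ and $1$. One stage moves each entry to the position with the same tail and with its label as first digit. By induction, $2h-3$ stages correct the tails in both halves at once. A last stage corrects the first digit.

Next we make copies. If column $j$ of the coefficient matrix of $\mathcal L$ has $\nu_j\ge1$ nonzeros, give it an interval of $2^{\lceil\log_2\nu_j\rceil}$ consecutive positions. The total length is at most $q^2$. Lay out the intervals in order of decreasing length, so that each starts at a multiple of its length. A permutation moves coordinate $j$ to the start of its interval.

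For $i=0,\dots,h-1$, overwrite each position whose offset in its interval lies in $[2^i,2^{i+1})$ by the entry $2^i$ places earlier. By the alignment this is a stage. In the end the whole interval of $j$ holds $M_j$.

We thus have a product of stages $\mathcal C$, and an injection $e\mapsto x(e)$ from the nonzeros of $\mathcal L$ to the positions, with $(\mathcal CM)_{x(e)}=M_{\mathrm{col}(e)}$. The same construction for the rows gives $\mathcal C'$ and $x'(e)$. Let $\mathcal D$ multiply position $x(e)$ by the coefficient $\mathcal L_e$ and set all other positions to zero. Let $\mathcal R$ be a permutation taking each $x(e)$ to $x'(e)$. Then

$$
\langle\mathcal C'M',\mathcal R\mathcal D\mathcal CM\rangle=\sum_e\mathcal L_eM'_{\mathrm{row}(e)}M_{\mathrm{col}(e)},
$$

so $\mathcal L=\mathcal C'^*\mathcal R\mathcal D\mathcal C$. ∎

**Proposition 3.1.**

*(a) A map as in Lemma 3.3 is computed by a network of order $p$ and length $O(\log^2p)$. The network can be constructed in $p^2\log^{O(1)}p$ operations.*

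*(b) Let $2N\le q^2\le N\ell^{O(1)}$. Identify each matrix space of Section 2 with a leading block of $\mathbb R^{q\times q}$, and each $\mathbb R^m$ with a fixed set of its entries. Then every $(N,\ell)$-structured map is computed by a network of order $p$, length $\ell^{O(1)}$ and moderate constant. Moreover, $p$ satisfies the bound (2).*

*Proof.* Flipping one digit is a left or right multiplication by a permutation matrix. So a stage is built from one two-sided product and two Hadamard products, and (a) follows from Lemmas 3.1–3.3.

In (b), the network is assembled by sums and compositions from $\ell^{O(1)}$ basic networks with moderate constants. By Lemma 3.1, $\log(2\Lambda)$ is additive under these operations, so the final constant is moderate. The bound on $p$ follows from $p\le q\,2^{O(\sqrt{\log q})}$. ∎

### 3.3 One equation in a block diagonal unknown

**Lemma 3.4.** *Let a network of order $p$, length $T=\ell^{O(1)}$ and moderate constant compute $\mathcal L$. Let $E$ be a diagonal $0/1$ matrix, let $\hat b\in\mathbb R^{p\times p}$, and put $k=T^2$. One can write down $U,V\in\mathbb R^{Tp\times kp}$ and $F$ such that block diagonal matrices $\mathbf M=M_1\oplus\dots\oplus M_k$ have the following properties.*

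*(a) If $E\mathcal L(M)=\hat b$, then some $\mathbf M$ with $M_1=M$, $M_T=\mathcal L(M)$ and $\|\mathbf M\|\lesssim\|M\|$ satisfies $U\mathbf MV^T=F$.*

*(b) Every $\mathbf M$ satisfies $\|M_T-\mathcal L(M_1)\|+\|E\mathcal L(M_1)-\hat b\|\lesssim\|U\mathbf MV^T-F\|$.*

*Proof.* Append $EM_T=\hat b$ to (3) as equation number $T$. Let the first $T$ block columns of $U$ and $V$ be $(U_{st})$ and $(V_{st})$. For each ordered pair $s\ne s'$, add an unknown $M_{(s,s')}$. Its block column in $U$ has $I$ in block row $s$, its block column in $V$ has $I$ in block row $s'$, and the remaining blocks are zero. Put $F=0\oplus\dots\oplus0\oplus\hat b$.

The diagonal blocks of $U\mathbf MV^T-F$ are the residuals of the $T$ equations, which gives (b). For $s\ne s'$, block $(s,s')$ equals

$$
\sum_{t\le T}U_{st}M_tV_{s't}^T+M_{(s,s')}.
$$

For (a), take $M_t=\Phi_tM$ and choose $M_{(s,s')}$ so that these blocks vanish. ∎

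## 4 Reduction of QSDP to two Kronecker terms

### 4.1 A normal form

A structured $\mathcal Q$ need not come with a structured square root. We use resolvents instead, since a network can invert a map.

**Lemma 4.1.** *Let $g\ge1$ be an integer with $\|\mathcal Q\|\le4^g$, and put $J=2g(2g+1)$. Let $\sigma_1,\dots,\sigma_J$ list each of $4^{-g},4^{-g+1},\dots,4^g$ exactly $2g$ times. Define*

$$
\mathcal C_j=2(\mathcal I+\sigma_j\mathcal Q)^{-1}-\mathcal I,\qquad \mathcal O_j=\sigma_j^{-1/2}(\mathcal I-\mathcal C_j)\,\mathcal C_{j-1}\cdots\mathcal C_1 ,
$$

*and let $\mathcal OX\in\mathbb R^{Jn\times n}$ stack the matrices $\mathcal O_jX$. Then*

$$
0\le\langle X,\mathcal QX\rangle-\|\mathcal OX\|^2\le4^{-g}\|X\|^2\qquad\forall\,X\in\mathcal S^n .
$$

*Proof.* It suffices to consider one eigenvalue $\lambda$ of $\mathcal Q$. The number $c_j=(1-\sigma_j\lambda)/(1+\sigma_j\lambda)$ satisfies $|c_j|\le1$ and $\sigma_j^{-1}(1-c_j)^2=\lambda(1-c_j^2)$. By telescoping, the corresponding eigenvalue of $\mathcal Q-\mathcal O^*\mathcal O$ is $\lambda\prod_jc_j^2$.

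If $\lambda\le4^{-g}$, this is at most $4^{-g}$. Otherwise at least $2g$ indices have $\sigma_j\lambda\in[\frac12,2]$, and hence $|c_j|\le\frac13$. The eigenvalue is then at most $4^g81^{-g}\le4^{-g}$. ∎

For a matrix $Z$ partitioned into $k\times k$ blocks $Z_{ij}$ of order $p$, let $\operatorname{bd}(Z)$ be its block diagonal part.

**Proposition 4.1.** *Suppose that Assumption 1 holds. One can construct integers $p$ and $k=\ell^{O(1)}$, with $d=kp$ bounded as in (2), matrices $U,V,F$ with at most $d$ rows and columns and $\ell^{O(1)}$-bit entries, a function $z(Z)$ that selects one diagonal entry of $Z\in\mathbb R^{d\times d}$, and a number $\theta$ with $1/\theta$ moderate. They have the following property.*

*There is a block diagonal $Z^*$ with $\|Z^*\|_2\le1$ and $UZ^*V^T=F$ such that, with $z^*=z(Z^*)$, every $Z$ satisfying*

$$
\|Z-\operatorname{bd}(Z)\|\le\theta,\quad\|\operatorname{bd}(Z)\|_2\le1+\theta,\quad\|UZV^T-F\|\le\theta,\quad z(Z)\le z^*+\theta \tag{5}
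$$

*yields a $2^{-\ell}$-solution of $(\mathbf P)$.*

*Proof.* **Step 1: a linear problem.** Partition $X'\in\mathcal S^{n'}$, $n'=(J+2)n$, into blocks of orders $n$, $Jn$ and $n$. Consider the objective and the constraints

$$
f'(X')=\langle C,X'_{11}\rangle+\tfrac12\operatorname{tr}X'_{33},\qquad \mathcal AX'_{11}=b,\quad X'_{22}=I,\quad X'_{23}-\mathcal OX'_{11}=0. \tag{6}
$$

The matrix

$$
X'^*=X^*\oplus\begin{pmatrix}I&\mathcal OX^*\\(\mathcal OX^*)^T&(\mathcal OX^*)^T\mathcal OX^*\end{pmatrix}\succeq0
$$

satisfies these constraints, and $f'(X'^*)\le f(X^*)$. Its trace is at most $\sqrt n\,2^\ell+Jn+4^\ell\|\mathcal Q\|$. Since $\|\mathcal Q\|$ is moderate, this is bounded by a power of two $\rho\le J\rho_0$, where $\rho_0$ is moderate and independent of $g$. As $J=O(g^2)$, we can fix $g=\ell^{O(1)}$ so that

$$
\|\mathcal Q\|\le4^g,\qquad 16n\rho^2\,4^{-g}\le2^{-\ell}. \tag{7}
$$

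**Step 2: a network.** Let $q$ be the least power of two with $q^2\ge8(J+2)^2N$, and take $p$ as in Section 3.2. For $M\in\mathbb R^{p\times p}$, let $X'(M)$ be the symmetric part of its leading block of order $n'$. Let $\mathcal L(M)$ hold $f'(X'(M))$ in its top left entry, and the left-hand sides of the constraints in (6) in the later rows of the leading $q\times q$ block. All other entries are zero. The constraints then read $E\mathcal L(M)=\hat b$, with $E=\operatorname{Diag}(0,1,\dots,1)$.

Extend $\mathcal Q$ by zero on the orthogonal complement of $\mathcal S^n$ in $\mathbb R^{p\times p}$. This amounts to composing it with a sparse projector. The extension is self-adjoint and positive semidefinite, so $\|(\mathcal I+\sigma_j\mathcal Q)^{-1}\|\le1$.

The map $\mathcal L$ is a formula of size $\ell^{O(1)}$ in these resolvents, $\mathcal A$, multiples of $\mathcal I$, and maps with at most $q^2/2$ nonzero coefficients. No inverse is nested in another. By Lemma 3.1 and Proposition 3.1, $\mathcal L$ is computed by a network of length $T=\ell^{O(1)}$ and moderate constant.

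Apply Lemma 3.4 to obtain $U_0,V,F_0$, and let $\mathbf M^*$ be the solution that it provides for $M=X'^*\oplus0$. Choose a moderate power of two $\rho'\ge\|\mathbf M^*\|$, and substitute

$$
M_1=\rho(I-Z_{11}),\qquad M_t=\rho'Z_{tt}\quad(t\ge2).
$$

For block diagonal $Z$, this turns $U_0\mathbf MV^T-F_0$ into $UZV^T-F$, where

$$
U=U_0\big((-\rho I)\oplus\rho'I\oplus\dots\oplus\rho'I\big),\qquad F=F_0-\rho\,U_0(I\oplus0)V^T .
$$

Let $z(Z)$ be the top left entry of $Z_{TT}$, and let $Z^*$ correspond to $\mathbf M^*$. Since $0\preceq X'^*\preceq\rho I$, we have $\|Z^*\|_2\le1$. Also $\rho'z^*=f'(X'^*)$.

**Step 3: recovery.** Let $Z$ satisfy (5), and put

$$
X'=X'\big(\rho((1+\theta)I-Z_{11})\big),\qquad X=X'_{11}.
$$

Then $0\preceq X'\preceq4\rho I$. By (5), $\|U\operatorname{bd}(Z)V^T-F\|\lesssim\theta$. Lemma 3.4(b) now shows that $X'$ violates the constraints in (6) by at most some $\xi\lesssim\theta$, and that $f'(X')-f(X^*)\lesssim\theta$.

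From $X'\succeq0$ and $X'_{22}\preceq(1+\xi)I$, a Schur complement gives $\|X'_{23}\|^2\le(1+\xi)\operatorname{tr}X'_{33}$. Hence $\|\mathcal OX\|^2-\operatorname{tr}X'_{33}\lesssim\theta$. Since $\|X\|^2\le16n\rho^2$, Lemma 4.1 and (7) give

$$
f(X)-f(X^*)-2^{-\ell-1}\lesssim\theta,\qquad\|\mathcal AX-b\|\lesssim\theta .
$$

So $X$ is a $2^{-\ell}$-solution when $1/\theta$ is a sufficiently large moderate number. ∎

In the next two subsections we use the matrix

$$
Y^*=\begin{pmatrix}I&Z^*\\Z^{*T}&I\end{pmatrix}\in\mathcal S^{2d}_+ .
$$

It enters only the analysis, and the constructions do not need to know it.

### 4.2 Proof of Theorem 2.1 for the Procrustes problem

The idea is that the *inverse* of the second operator in (1) can approximate the projection onto block diagonal matrices. We therefore encode (5) in the dual problem.

Let $E_i\in\mathbb R^{d\times p}$ be the $i$th block column of the identity. Let $P_1,\dots,P_\kappa$, with $\kappa=3+k(k-1)$, be the matrices

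$$
(I\ \ 0),\qquad(0\ \ I),\qquad U\oplus V,\qquad E_i^T\oplus E_j^T\quad(i\ne j),
$$

each with $2d$ columns. The matrices $G_s=P_sY^*P_s^T$ are known:

$$
G_3=\begin{pmatrix}UU^T&F\\F^T&VV^T\end{pmatrix},\qquad G_s=I\quad(s\ne3).
$$

If $Y\succeq0$ and $\|P_sYP_s^T-G_s\|\le\xi$ for all $s$, then the upper right block $Z$ of $Y$ satisfies

$$
\|Z-\operatorname{bd}(Z)\|\le k\xi,\qquad\|\operatorname{bd}(Z)\|_2\le\|Z\|_2\le1+\xi,\qquad\|UZV^T-F\|\le\xi. \tag{8}
$$

Stack the $P_s$ into $P\in\mathbb R^{r\times2d}$. This $r$ satisfies (2). The matrix $L=(I_{2d}\ \ 0)$ satisfies $LP=I$. Put

$$
K=(I-PL)^T(I-PL),\qquad\widehat G=G_1\oplus\dots\oplus G_\kappa ,
$$

so that $K\succeq0$ and $KP=0$. For $S\in\mathcal S^r$, let $Z(S)$ be the upper right block of $LSL^T$. Let $\Gamma\in\mathcal S^r$ be the matrix with $\langle\Gamma,S\rangle=z(Z(S))$; it has $\|\Gamma\|\le1$.

Partition matrices of order $r$ like $\widehat G$, and define

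$$
D=\bigoplus_{s=1}^\kappa\eta^{-2s}I,\qquad\widehat{\mathcal Q}X=\tfrac12(DXD^{-1}+D^{-1}XD).
$$

This operator fixes the diagonal blocks, and multiplies each other block by a scalar that is at least $1/(2\eta^2)$. In particular $\widehat{\mathcal Q}\succeq\mathcal I$. Let $\bar S$ minimize over $\mathcal S^r_+$ the strongly convex function

$$
\phi(S)=\tfrac12\langle S-\widehat G,\widehat{\mathcal Q}^{-1}(S-\widehat G)\rangle+\langle K+\eta\Gamma,S\rangle .
$$

**The minimizer $\bar S$ encodes (5).** The matrix $S^*=PY^*P^T\succeq0$ has diagonal blocks $G_s$, and $\langle K,S^*\rangle=0$. Put $e^2=\sum_s\|\bar S_{ss}-G_s\|^2$. From $\phi(\bar S)\le\phi(S^*)$ we get

$$
\tfrac12e^2+\langle K,\bar S\rangle+\eta\langle\Gamma,\bar S\rangle\le\eta z^*+\eta^2\|S^*\|^2. \tag{9}
$$

Here $\|S^*\|\lesssim1$ and $\langle K,\bar S\rangle\ge0$. Moreover,

$$
|\langle\Gamma,\bar S\rangle|\le\operatorname{tr}\bar S\le\operatorname{tr}\widehat G+\sqrt r\,e .
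$$

So (9) first gives $e^2\lesssim\eta(1+e)$, whence $e\lesssim1$ and $\operatorname{tr}\bar S\lesssim1$. A second use of (9) gives

$$
e^2+\langle K,\bar S\rangle\lesssim\eta,\qquad z(Z(\bar S))-z^*\lesssim\eta. \tag{10}
$$

Let $\bar Y=L\bar SL^T\succeq0$. We have

$$
\bar S-P\bar YP^T=(I-PL)\bar S+PL\bar S(I-PL)^T
$$

and $\|(I-PL)\bar S^{1/2}\|^2=\langle K,\bar S\rangle$. Hence $\|\bar S-P\bar YP^T\|\lesssim\sqrt\eta$. Together with (10), this shows that (8) holds for $Z(\bar S)$ with some $\xi\lesssim\sqrt\eta$.

**Passing to the primal problem.** Put $\widehat C=\widehat G-\widehat{\mathcal Q}(K+\eta\Gamma)$ and $\bar X=\nabla\phi(\bar S)$. The optimality of $\bar S$ gives

$$
\bar X\succeq0,\qquad\bar S=\widehat{\mathcal Q}\bar X+\widehat C\succeq0,\qquad\langle\bar X,\bar S\rangle=0 .
$$

These are also the optimality conditions for $\bar X$ in

$$
\min\Big\{\tfrac12\langle X,\widehat{\mathcal Q}X\rangle+\langle\widehat C,X\rangle\;\Big|\;X\in\mathcal S^r_+\Big\}. \tag{11}
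$$

By strong convexity, a $\delta$-solution $X$ of (11) has $\|X-\bar X\|^2\le2\delta$. Since $\|\widehat{\mathcal Q}\|\le\eta^{-2\kappa}$, the choice $\delta=\frac12\eta^{4\kappa+2}$ gives $\|\widehat{\mathcal Q}X+\widehat C-\bar S\|\le\eta$. By (8) and (10), the matrix $Z(\widehat{\mathcal Q}X+\widehat C)$ satisfies (5) when $1/\eta$ is a sufficiently large moderate number.

Finally, the substitution $X=D^{1/2}\widetilde XD^{1/2}$ preserves the cone. Up to a constant, it turns the objective of (11) into

$$
\tfrac12\|D\widetilde X-G\|^2,\qquad G=-D^{-1/2}\widehat CD^{1/2}.
$$

This is $(\mathbf K_1)$.

Since $\kappa=\ell^{O(1)}$, all the data and $\delta$ have $\ell^{O(1)}$ bits. The construction and the recovery consist of writing down the network and performing $\ell^{O(1)}$ sums and products of matrices of order at most $r$. The recovery needs only $\ell^{O(1)}$ digits of each entry of the solution, because (5) holds with room to spare. ∎

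### 4.3 Proof of Theorem 2.1 for the augmented Lagrangian subproblem

Here one Kronecker term enforces $UZV^T=F$, and the other suppresses the blocks of $Z$ below the diagonal. The cone itself suppresses the blocks above the diagonal. Put

$$
D=\bigoplus_{i=1}^k\eta^{-i}I_p,\qquad U'=\begin{pmatrix}U\\\eta I\end{pmatrix},\qquad V'=\begin{pmatrix}V\\\eta I\end{pmatrix},\qquad F'=F\oplus0, \tag{12}
$$

and

$$
P=U'D\oplus V'D^{-1},\qquad P'=\eta^{2k+1}D^2\oplus\eta^{-2k}D^{-2},\qquad\widehat F=\begin{pmatrix}0&F'\\F'^T&0\end{pmatrix}.
$$

For $X=\begin{pmatrix}X_1&X_0\\X_0^T&X_2\end{pmatrix}\in\mathcal S^{2d}$, define $Z=DX_0D^{-1}$ and

$$
\psi(X)=\|P(X-I)P^T-\widehat F\|^2+\|P'(X-I)P'\|^2 .
$$

The upper right blocks inside the two norms are $U'ZV'^T-F'$ and $\eta DZD^{-1}$. All singular values of $U'D$ and of $\eta^{-2k}D^{-2}$ are at least one. Therefore

$$
\psi(X)\ge\|X_1-I\|^2+\|X_2-I\|^2+\|UZV^T-F\|^2+\eta^2\|DZD^{-1}\|^2. \tag{13}
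$$

Since $Z^*$ commutes with $D$, we also have $\psi(Y^*)\lesssim\eta^2$.

Let $X$ be an $\eta^2$-solution of

$$
\min\big\{\tfrac12\psi(X)+\eta\,z(X_0)\;\big|\;X\in\mathcal S^{2d}_+\big\}. \tag{14}
$$

Note that $\operatorname{bd}(X_0)=\operatorname{bd}(Z)$. Comparison with $Y^*$ gives

$$
\tfrac12\psi(X)+\eta\,(z(Z)-z^*)\lesssim\eta^2 .
$$

From $X\succeq0$ and (13), we get $|z(Z)|\le\|X_0\|_2\le1+\sqrt{\psi(X)}$. It follows that $\psi(X)\lesssim\eta$ and $z(Z)-z^*\lesssim\eta$. Consequently

$$
\|UZV^T-F\|\lesssim\sqrt\eta,\qquad\|\operatorname{bd}(Z)\|_2-1\lesssim\sqrt\eta .
$$

For $i<j$, we have $\|Z_{ij}\|=\eta^{j-i}\|(X_0)_{ij}\|\lesssim\eta$. For $i>j$, (13) gives

$$
\|Z_{ij}\|\le\eta^{1+j-i}\|Z_{ij}\|=\eta\,\|(DZD^{-1})_{ij}\|\lesssim\sqrt\eta .
$$

So $Z$ satisfies (5) when $1/\eta$ is a sufficiently large moderate number.

The matrix $P'$ is positive diagonal, and $P$ has full column rank. In the variable $\widetilde X=P'XP'$, the quadratic part of the objective of (14) is

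$$
\tfrac12\langle\widetilde X,H\widetilde XH\rangle+\tfrac12\|\widetilde X\|^2,\qquad H=P'^{-1}P^TPP'^{-1}\succ0 .
$$

Thus (14) is an instance of $(\mathbf K_2)$ of order $r=2d$. The bounds on bit length and cost follow as in Section 4.2. ∎

## 5 Three-term matrix equations and Newton systems

We now turn to the linear systems. The first reduction is exact, and it involves no condition number or bit length.

**Theorem 5.1.** *Let $\mathcal Lx=b$ be a nonsingular real linear system with at most $N$ nonzero coefficients. In $N^{1+o(1)}$ arithmetic operations and comparisons, one can construct a diagonal matrix $A$, a matrix $W$ and a symmetric matrix $R$, of order $r\le\sqrt N\,2^{O(\sqrt{\log N})}$, such that*

$$
AX+XA+WXW^T=R \tag{15}
$$

*has a unique solution $X\in\mathbb R^{r\times r}$. The coordinates of $x$ are entries of $X$ in known positions.*

*Proof.* **Step 1: a multiterm equation.** The system has at most $N$ unknowns, so $\mathcal L-I$ has at most $2N$ nonzeros. Let $q$ be the least power of two with $q^2\ge4N$. Extend $\mathcal L-I$ by zero to $\mathbb R^{p\times p}$, and add the identity. This gives an invertible extension of $\mathcal L$. By Proposition 3.1(a) and Lemma 3.1, it is computed by a network of length $T=O(\log^2N)$.

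Appending $M_T=b$ gives a nonsingular system of $T$ equations $\sum_tU_{st}M_tV_{st}^T=F_s$, whose solution has $M_1=x$. Let $E_t$ be the $t$th block column of $I_{Tp}$, and define

$$
\mathcal K(Z)=\sum_{s,t}(E_sU_{st}E_t^T)\,Z\,(E_sV_{st}E_t^T)^T+\sum_{s\ne t}E_sE_s^TZE_tE_t^T .
$$

This operator acts as the above system on the diagonal blocks of $Z$, and as the identity on the other blocks. So it is invertible, and the first diagonal block of $\mathcal K^{-1}(F)$ holds $x$, where $F=F_1\oplus\dots\oplus F_T$. Write $\mathcal K(Z)=\sum_{i=1}^kU_iZV_i^T$, with $k\le2T^2$.

**Step 2: three terms.** The Cauchy matrix $(1/(i+j))_{i,j=1}^k$ is invertible. Hence we can compute matrices $\widetilde V_j$ with

$$
\sum_{j=1}^k\frac{\widetilde V_j}{i+j}=V_i,\qquad i=1,\dots,k .
$$

Let $1/\zeta$ be one plus the sum of the absolute values of all entries of the $U_i$ and the $\widetilde V_j$. Number blocks from $0$ to $k$, and put $D=0\oplus I\oplus2I\oplus\dots\oplus kI$. Let the only nonzero blocks of $\mathbf U$ and $\mathbf V$ be

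$$
\mathbf U_{0i}=-U_i,\qquad\mathbf V_{0i}=\widetilde V_i,\qquad\mathbf U_{i0}=\mathbf V_{i0}=\zeta I\qquad(i\ge1).
$$

Consider

$$
DY+YD+\mathbf UY\mathbf V^T=\zeta^2F\oplus0. \tag{16}
$$

For $i,j\ge1$, its blocks $(i,0)$ and $(0,j)$ read

$$
iY_{i0}=-\zeta\sum_{j'\ge1}Y_{0j'}\widetilde V_{j'}^T,\qquad jY_{0j}=\zeta\sum_{i'\ge1}U_{i'}Y_{i'0}.
$$

We have $\zeta\sum_i\|U_i\|_2<1$ and $\zeta\sum_j\|\widetilde V_j\|_2<1$. Considering a block of largest norm among the $Y_{i0}$ and $Y_{0j}$ shows that they all vanish.

Block $(i,j)$ gives $Y_{ij}=-\zeta^2Y_{00}/(i+j)$. After this substitution, block $(0,0)$ becomes $\zeta^2\mathcal K(Y_{00})=\zeta^2F$. So (16) has exactly one solution, and $Y_{00}=\mathcal K^{-1}(F)$.

**Step 3: symmetry.** Put $W=\mathbf U\oplus\mathbf V$, $c=k+1+\|W\|^2$ and $A=(D+cI)\oplus(D-cI)$. Let $R$ be symmetric, with zero diagonal blocks and with the right-hand side of (16) as its upper right block.

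The four blocks of (15) decouple. The two off-diagonal ones are (16) and its transpose. On the two diagonal ones, $X\mapsto AX+XA$ multiplies each entry by a number of absolute value at least $2c-2k>\|W\|_2^2$, so these blocks of $X$ vanish. Hence (15) has a unique solution, and it contains $x$.

The order is $r=2(k+1)Tp=O(p\log^6N)$, and the construction takes $r^2\log^{O(1)}N$ operations. ∎

**Remark 5.1.** An algorithm that solves all uniquely solvable equations (15) in $O(r^c)$ arithmetic operations, $c\ge2$, solves all nonsingular sparse systems in $N^{c/2+o(1)}$ operations. In the other direction, the conjugate gradient method on the normal equations solves (15) exactly in $r^2$ steps of cost $O(r^\omega)$. So if nonsingular sparse systems require $N^{2-o(1)}$ operations, the arithmetic exponent of (15) lies between $4$ and $2+\omega$. One may take $\omega=2.38$.

The operator in (15) need not be definite. The next theorem shows that the positive definite systems arising in QSDP are no easier.

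**Theorem 5.2.** *Let $\mathcal L$ be $(N,\ell)$-structured, let $b$ have $\ell$-bit entries, and suppose that $\mathcal Lx=b$ has a solution of norm at most $2^\ell$. Let $\nu\in\{0,1\}$. In $r^\omega\ell^{O(1)}$ bit operations, with $r$ as in (2), one can construct a positive diagonal $A$, $B=A^{-1}$, $W\succ0$ and $R\in\mathcal S^r$ with $\ell'$-bit entries, $\ell'=\ell^{O(1)}$, such that the following holds. Every $\Delta\in\mathcal S^r$ that solves*

$$
\tfrac12(A\Delta B+B\Delta A)+W\Delta W+\nu\Delta=R \tag{17}
$$

*with residual at most $2^{-\ell'}$ contains, in known positions, an $x$ with $\|\mathcal Lx-b\|\le2^{-\ell}$.*

*Proof.* Apply Proposition 3.1(b), and then Lemma 3.4 with $E=I$. This gives $U,V,F$ and a block diagonal $Z^*$ with $UZ^*V^T=F$ and $\|Z^*\|\lesssim1$. With the notation (12), let $\bar Z$ minimize over all square matrices $Z$ of order $kp$ the function

$$
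\|U'ZV'^T-F'\|^2+\tfrac\eta2\langle Z,DZD^{-1}+D^{-1}ZD\rangle+\nu\eta\|Z\|^2 .
$$

Its value at $Z^*$ is $\lesssim\eta$. Its value at any $Z$ is at least $\|UZV^T-F\|^2+\frac12\|Z-\operatorname{bd}(Z)\|^2$. Hence every $Z$ with $\|Z-\bar Z\|\le\eta$ satisfies

$$
\|U\operatorname{bd}(Z)V^T-F\|\lesssim\sqrt\eta .
$$

By Lemma 3.4(b), the block $Z_{11}$ then holds the required $x$ when $1/\eta$ is a sufficiently large moderate number.

Put $W_1=\eta^{-1}U'^TU'\succ0$ and $W_2=V'^TV'\succ0$. The optimality condition for $\bar Z$ is

$$
\tfrac12(D\bar ZD^{-1}+D^{-1}\bar ZD)+W_1\bar ZW_2+\nu\bar Z=\eta^{-1}U^TFV .
$$

This is the upper right block of (17) for $A=D\oplus D$ and $W=W_1\oplus W_2$, where $R$ has zero diagonal blocks and upper right block $\eta^{-1}U^TFV$. The operator in (17) dominates the identity. So a residual of at most $\eta$ puts the upper right block of $\Delta$ within $\eta$ of $\bar Z$. ∎

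**Remark 5.2.** Let $\mathcal Q$ be the second operator in (1). For $\nu=0$, equation (17) has the form of the Nesterov–Todd system of an interior-point method without linear constraints [20].

For $\nu=1$, it is a semismooth Newton system. To see this, let $\mathcal U$ be the derivative of $\Pi_{\mathcal S^r_+}$ at the nonsingular matrix $W_1^{-1}\oplus(-W_2)$. In eigenbases, $\mathcal U$ multiplies the entries of the off-diagonal block by $\lambda_i/(\lambda_i+\mu_j)$, where $\lambda_i$ and $\mu_j$ are the eigenvalues of $W_1^{-1}$ and $W_2$. So on matrices with zero diagonal blocks, its inverse is $\Delta\mapsto\Delta+W\Delta W$. On this subspace, which contains the solution, (17) is equivalent to

$$
(\mathcal I+\mathcal U\mathcal Q)\Delta=\mathcal UR .
$$

This is the system of [15, Section 4] with $m=0$ and $\sigma=1$. These statements concern solvers for all systems of the given form. We do not claim that a particular run of either method meets a hard system.

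## 6 Conclusions

For structured QSDP with equality constraints and a bounded optimal solution, the whole difficulty of reaching high accuracy is already present in two Kronecker terms with no linear constraints. For sparse linear systems, it is present in three terms. In particular, a cubic algorithm for the semidefinite Procrustes problem or for three-term matrix equations would solve general sparse linear systems in time $N^{3/2+o(1)}$. This supports the use of iterative methods whose cost adapts to the conditioning, as in [15].

Two questions remain open here: whether the factor $2^{O(\sqrt{\log N})}$ can be made polylogarithmic, and whether a box constraint on all entries can be absorbed within the same order.

## References

1. J. C. Allwright, Positive semidefinite matrices: characterization via conical hulls and least-squares solution of a matrix equation, *SIAM J. Control Optim.* 26 (1988).
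2. M. Bafna and N. Vyas, Optimal fine-grained hardness of approximation of linear equations, arXiv:2106.13210 (2021).
3. R. H. Bartels and G. W. Stewart, Solution of the matrix equation $AX+XB=C$, *Comm. ACM* 15 (1972).
4. F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, *Proc. Nat. Acad. Sci. USA* 32 (1946).
5. G. R. Belitskii and V. V. Sergeichuk, Complexity of matrix problems, *Linear Algebra Appl.* 361 (2003).
6. V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, 1965.
7. I. Bioli, D. Kressner and L. Robol, Preconditioned low-rank Riemannian optimization for symmetric positive definite linear matrix equations, arXiv:2408.16416 (2024).
8. D. Coppersmith and S. Winograd, Matrix multiplication via arithmetic progressions, *J. Symbolic Comput.* 9 (1990).
9. T. Dao et al., Kaleidoscope: an efficient, learnable representation for all structured linear maps, *ICLR*, 2020.
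10. M. Ding, R. Kyng and P. Zhang, Two-commodity flow is as hard as linear programming, *ICALP*, 2022.
11. N. Gillis and P. Sharma, A semi-analytical approach for the positive semidefinite Procrustes problem, *Linear Algebra Appl.* 540 (2018).
12. N. J. Higham, Computing the nearest correlation matrix: a problem from finance, *IMA J. Numer. Anal.* 22 (2002).
13. R. Kyng and P. Zhang, Hardness results for structured linear systems, *FOCS*, 2017.
14. J.-R. Li and J. White, Low rank solution of Lyapunov equations, *SIAM J. Matrix Anal. Appl.* 24 (2002).
15. X. Li, D. Sun and K.-C. Toh, QSDPNAL: a two-phase augmented Lagrangian method for convex quadratic semidefinite programming, *Math. Program. Comput.* 10 (2018); arXiv:1512.08872.
16. Z. Nie, Matrix anti-concentration inequalities with applications, *STOC*, 2022.
17. R. Peng and S. Vempala, Solving sparse linear systems faster than matrix multiplication, *SODA*, 2021.
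18. I. Z. Ruzsa and E. Szemerédi, Triple systems with no six points carrying three triangles, *Colloq. Math. Soc. János Bolyai* 18 (1978).
19. V. Simoncini, Computational methods for linear matrix equations, *SIAM Rev.* 58 (2016).
20. K.-C. Toh, An inexact primal-dual path following algorithm for convex quadratic SDP, *Math. Program.* 112 (2008).
21. K.-C. Toh, R. H. Tütüncü and M. J. Todd, Inexact primal-dual path-following algorithms for a special class of convex quadratic SDP and related problems, *Pac. J. Optim.* 3 (2007).
22. Y. Voet, Preconditioning techniques for generalized Sylvester matrix equations, arXiv:2307.07884 (2023).
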